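# A sharp jitter threshold for C¹ quadratic spline estimation of spatially varying coefficients on nearly equilateral triangulations

Claude

*Autonomous unpublished manuscript*

Spatially varying coefficient models are fitted in practice with $C^1$ quadratic splines over triangulations, although the usual approximation theory requires degree at least five. We ask when this estimator is consistent. We take an equilateral triangulation, with mesh size $h$, of a lattice polygon and move the interior vertices by independent, bounded, isotropic displacements of size $\delta\le c_0h^{3/2}/\log^2(1/h)$. In this range we determine the exact order of the $L^2$ approximation error on the Sobolev balls of orders two and three. Under standard design conditions with many observations per triangle, the least-squares estimator is consistent for all $H^3$ coefficients if and only if $\delta/h^{5/2}\to\infty$. At the upper end of the range, the approximation order on $H^3$ is $3/2$ up to a logarithmic factor, the best possible for a space of this dimension. A suitable $h$ then gives the minimax rate, up to a logarithmic factor, for coefficients with two or three derivatives. We also give a necessary and sufficient condition for consistency of the penalized estimator.

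**KEYWORDS**
approximation order, bivariate splines, locking, random features, spatial data, triangulation

## 1 | INTRODUCTION

A regression relationship observed over a region often changes from place to place. Let $\mathbf U_1,\dots,\mathbf U_n$ be random locations in a planar domain $\Omega$, with responses $Y_i$ and covariates $\mathbf X_i=(X_{i0},\dots,X_{ip})^\top$. The spatially varying coefficient model is

$$Y_i=\sum_{k=0}^pX_{ik}\beta_k(\mathbf U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

and the aim is to estimate $\boldsymbol\beta=(\beta_0,\dots,\beta_p)^\top$.

Model (1) can be fitted by local regression (Brunsdon, Fotheringham, & Charlton, 1996) or by Bayesian methods (Gelfand, Kim, Sirmans, & Banerjee, 2003). Building on Lai and Wang (2013), Mu, Wang, and Wang (2018) proposed least squares over the space $S_d^r(\Delta)$ of $C^r$ splines of degree $d$ on a triangulation $\Delta$. Their convergence theorem is stated without a restriction on $d$ and $r$. Its bias term, however, presupposes full approximation power, which is guaranteed when $d\ge3r+2$ (de Boor & Höllig, 1988; Lai & Schumaker, 1998). Their main simulations use $d=2$ and $r=1$, with a mesh generator that aims at equilateral triangles. Is the estimator that is actually computed consistent?

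Earlier work suggests that it is not. On the exactly equilateral mesh, $S_2^1(\Delta)$ does not become dense under refinement (de Boor & DeVore, 1983), a failure known as locking. The convergent constructions that we know of use special refinements or criss-cross grids (Chui & He, 1990; Powell & Sabin, 1977; Zhang, 2008). These have singular vertices, where four edges lie on two lines, and they have locally supported bases. Moving the vertices into general position does not enlarge the space. For a generic triangulated disc with $V_B$ boundary vertices, the dimension is only $V_B+3$ (Billera, 1988; Whiteley, 1991; see also Nazir, Schilling, & Tymoczko, 2023). We know of no convergence theorem for $C^1$ quadratics on meshes whose interior vertices are in general position.

In this paper, we show that a very small random irregularity removes the locking in $L^2$. We displace the interior vertices of an equilateral mesh of size $h$ independently and isotropically by at most $\delta$. The spline space still has dimension $O(1/h)$ and contains no nonzero function of compact support. Nevertheless, its worst-case error on the unit ball of $H^3$ has the following exact order in probability.

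| Size of the jitter | Approximation error |
|---|---|
| $0\le\delta\le h^{5/2}$ | $1$ |
| $h^{5/2}\le\delta\le h^2$ | $h^{5/2}/\delta$ |
| $h^2\le\delta\le c_0h^{3/2}/\log^2(1/h)$ | $h^{9/2}/\delta^2$ |

The mechanism is nonlocal. The equilateral mesh carries about $1/h$ narrow ridge functions along its lines. Jitter makes each of them shed a weak random surface over the whole domain, and a combination of these surfaces can reproduce a smooth target while the ridges stay small.

Three ideas in the proof come from elsewhere. Describing a spline by its jumps is the smoothing cofactor method (Chui & Wang, 1983). Comparing a random Gram operator with its mean after ridge regularization comes from the theory of random features (Bach, 2017; Rudi & Rosasco, 2017). Bounding a random perturbation between two square roots of a resolvent is a device from the weakly disordered Anderson model; see Black, Drogin, and Hernández (2025, Equation 1.15) and the references there.

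Section 2 defines the meshes and the estimator. Section 3 gives the approximation theorem and the consistency threshold. Section 4 treats the penalized estimator, and Section 5 discusses the scope of the results. All proofs are in the Supporting Information at the end.

## 2 | JITTERED TRIANGULATIONS AND QUADRATIC SPLINE ESTIMATORS

### 2.1 | Jittered triangulations

Let $b_1,b_2$ be unit vectors at an angle of $120^\circ$, and let $b_3=b_1+b_2$. The lines in these three directions through the points of $\mathbb Zb_1+\mathbb Zb_2$ form the unit equilateral mesh. A *lattice polygon* is a bounded connected Lipschitz domain whose closure is a union of triangles of this mesh. It may be nonconvex and have holes.

If $1/h$ is an integer, a lattice polygon $\Omega$ has an equilateral triangulation with side $h$. We keep its boundary vertices in place and move each interior vertex $hv$ to $hv+\delta\xi_v$, where $\xi_v$ is a random vector. The resulting triangulation is denoted by $\Delta$.

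### 2.2 | Quadratic spline estimators

Let $\mathcal S=S_2^1(\Delta)$ be the space of $C^1$ functions on $\Omega$ that are quadratic on each triangle. The estimator of Mu et al. (2018), called BST there, is

$$\hat{\boldsymbol\beta}=\operatorname*{arg\,min}_{s_0,\dots,s_p\in\mathcal S}\ \sum_{i=1}^n\Big\{Y_i-\sum_{k=0}^pX_{ik}s_k(\mathbf U_i)\Big\}^2.\tag{2}$$

The obstruction to consistency is the product of directional derivatives
$$L=\partial_{b_1}\partial_{b_2}\partial_{b_3}.$$
When $\delta=0$, every $s\in\mathcal S$ satisfies $Ls=0$ as a distribution, and so does every $L^2$ limit of such splines.

## 3 | ASYMPTOTIC RESULTS

Write $H^m$ and $W^{m,\infty}$ for the Sobolev spaces, $|f|_m$ for the $H^m$ seminorm, and $\operatorname{dist}(f,\mathcal S)$ for the distance in $L^2(\Omega)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, $\delta$ and $n$, and $a\asymp b$ if also $b\lesssim a$. For random variables, $T\gtrsim_Pa$ means that $\lim_{c\downarrow0}\limsup P(T<ca)=0$. Define

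$$\rho_2=\frac{h^{5/2}}{\delta},\qquad\rho_3=\frac{h^{9/2}}{\delta(\delta+h^2)},$$

both being infinite when $\delta=0$. We use the following conditions.

- **(C1)** $\Omega$ is a fixed lattice polygon, $1/h$ is an integer, and $h\to0$.
- **(C2)** The $\xi_v$ are independent, with a fixed rotation-invariant law on the closed unit disc that is not concentrated at the origin.
- **(C3)** $0\le\delta\le c_0h^{3/2}/\log^2(1/h)$, where $c_0>0$ is a sufficiently small constant depending only on $\Omega$ and the law of $\xi_v$.
- **(C4)** The pairs $(\mathbf U_i,\mathbf X_i)$ are i.i.d. with a fixed law. The density of $\mathbf U$ is bounded away from zero and infinity on $\Omega$, $\mathbf X$ is bounded, and the eigenvalues of $E(\mathbf X\mathbf X^\top\mid\mathbf U=\mathbf u)$ are bounded away from zero uniformly in $\mathbf u$. The errors are i.i.d. with mean zero and finite variance. The design, the errors and the mesh are independent.
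- **(C5)** $nh^2/\log n\to\infty$.

Conditions (C1)–(C3) describe a nearly equilateral mesh: all angles tend to $60^\circ$, so there are no singular vertices. Condition (C4) is the design assumption of Mu et al. (2018). Condition (C5) puts many observations in each triangle and replaces their conditions on the point counts.

**Theorem 1.** *Suppose Conditions (C1)–(C3) hold, and let $m\in\{2,3\}$.*

*(i) There is a constant $C$ such that, with probability at least $1-Ch$,*
$$\operatorname{dist}(f,\mathcal S)\le C\min(1,\rho_m)\,\|f\|_{H^m(\Omega)}\quad\text{for all }f\in H^m(\Omega).$$

*(ii) This order is exact, even on a smaller class:*
$$\sup\{\operatorname{dist}(f,\mathcal S):\|f\|_{W^{m,\infty}(\Omega)}\le1\}\gtrsim_P\min(1,\rho_m).$$

*(iii) For every fixed $f\in H^3(\Omega)$ with $Lf\ne0$, we have $\operatorname{dist}(f,\mathcal S)\gtrsim_P\min(1,\rho_3)$. If random splines $s_h\in\mathcal S$ converge to such an $f$ in $L^2(\Omega)$ in probability, then $\rho_3\to0$ and $|s_h|_2\gtrsim_P\rho_3/h^2$.*

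At the largest $\delta$ allowed by (C3),
$$\rho_2\asymp h\log^2(1/h),\qquad\rho_3\asymp h^{3/2}\log^4(1/h).$$
By the classical bounds on Kolmogorov widths (Pinkus, 1985), every linear space of dimension $O(1/h)$ has worst-case error $\gtrsim h^{m/2}$ on the unit ball of $H^m$. This applies to $\mathcal S$, and to $C^1$ quadratics on any generic triangulated disc with $O(1/h)$ boundary vertices. Random jitter therefore attains, up to logarithms, the best order that such generic meshes can have.

Part (iii) reconciles this with locking in the energy norm. Since $\rho_3/h^2\to\infty$ under (C3), splines that approach a function with $Lf\neq0$ must have diverging second derivatives. The convergence takes place in $L^2$ and not in $H^2$.

**Theorem 2.** *Suppose Conditions (C1)–(C5) hold and all $\beta_k$ belong to $H^m(\Omega)$, where $m\in\{2,3\}$. Then*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L^2(\Omega)}=O_P\big\{\min(1,\rho_m)+(nh)^{-1/2}\big\}.$$
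*If $m=3$ and $L\beta_k\ne0$ for some $k$, then $\hat{\boldsymbol\beta}$ is consistent in $L^2(\Omega)$ if and only if $\delta/h^{5/2}\to\infty$.*

Take the largest $\delta$ in (C3). For $m=2$, the choice $h\asymp n^{-1/3}(\log n)^{-4/3}$ gives error $O_P\{n^{-1/3}(\log n)^{2/3}\}$. For $m=3$, the choice $h\asymp n^{-1/4}(\log n)^{-2}$ gives $O_P(n^{-3/8}\log n)$. Apart from the logarithms, these are the minimax rates of Stone (1982). The number of triangles used is about $n^{2/(m+1)}$, the square of the number prescribed for splines with full approximation power.

## 4 | PENALIZED QUADRATIC SPLINE ESTIMATORS

The penalized estimator $\hat{\boldsymbol\beta}^*$, called BPST by Mu et al. (2018), adds $\lambda\sum_k\mathcal E(s_k)$ to the criterion in (2). Here
$$\mathcal E(s)=\int_\Omega\big\{(\partial_{u_1}^2s)^2+2(\partial_{u_1}\partial_{u_2}s)^2+(\partial_{u_2}^2s)^2\big\}\,du_1du_2.$$
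We take a common, nonrandom $\lambda=\lambda_n\ge0$.

**Theorem 3.** *Suppose Conditions (C1)–(C5) hold and all $\beta_k$ belong to $H^m(\Omega)$, where $m\in\{2,3\}$. Then*
$$\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|_{L^2(\Omega)}^2=O_P\Big\{\Big(1+\frac{\lambda}{nh^4}\Big)\min(1,\rho_m^2)+\frac1{nh}\Big\}.$$
*If $m=3$ and $L\beta_k\ne0$ for some $k$, then $\hat{\boldsymbol\beta}^*$ is consistent in $L^2(\Omega)$ if and only if*
$$\Big(1+\frac{\lambda}{nh^4}\Big)\rho_3^2\to0.\tag{3}$$

For penalized splines one expects the number of triangles to be immaterial once it is large enough. Condition (3) shows that this can fail for $C^1$ quadratics. With $\delta=h^2$ and $\lambda=n^{1/3}$, the usual order for a thin-plate penalty, it reads $hn^{2/9}\to\infty$. Refining the mesh too far then destroys consistency.

## 5 | CONCLUDING REMARKS

On nearly equilateral meshes, the consistency of the $C^1$ quadratic estimator is decided by displacements far smaller than the triangles. Exact regularity is harmful, and a random displacement of relative size about $h^{1/2}$ restores near-optimal estimation.

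The results are asymptotic, and we have made no numerical study. They concern perturbations of a single lattice, and do not cover meshes with interior vertices of degree five or seven, which mesh generators also produce. Nor do they cover jitter larger than in (C3), where our perturbation bounds are no longer small. Whether consistency persists when $\delta$ is a fixed fraction of $h$ is left open.

## SUPPORTING INFORMATION

### S.1 | Splines in terms of their jumps

Throughout, $h$ is small. Constants do not depend on $c_0\le1$. Unless stated otherwise we use *lattice units*: lengths are divided by $h$, and coordinates, determinants and Lebesgue measure refer to the basis $b_1,b_2$. Vertex $v\in\mathbb Z^2$ then sits at $v+\kappa\xi_v$, where $\kappa=\delta/h$.

**A periodic mesh.** Choose an even integer $N\asymp1/h$ and translate $\Omega$ by a lattice vector, so that $Q=[0,N)^2$ contains the $(2/h)$-neighborhood of $\Omega/h$. Call a vertex of $Q$ *fixed* if it lies on $\partial\Omega/h$ or within distance 2 of $\partial Q$, and set $\xi_v=0$ there. There are $O(N)$ fixed vertices. The others are *free*, and those outside $\Omega/h$ receive auxiliary independent displacements with the law in (C2). Extend the mesh periodically. Put
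$$\nu=\kappa\sqrt N,\qquad\vartheta=\nu\log^2N.$$
Condition (C3) gives $\vartheta\lesssim c_0$.

Let $\mathcal H$ be the space of complex sequences on $\mathbb Z^2$ that are *twisted periodic*, meaning that
$$g(v+Nb_1)=g(v+Nb_2)=e^{2\pi\mathrm i/3}g(v).$$
It carries the $\ell^2$ norm over $Q$. Unmarked norms are $\ell^2$ norms or the associated operator norms. Write $\nabla_ig(v)=g(v)-g(v-b_i)$. The twist makes each $\nabla_i$ invertible on $\mathcal H$.

**The vertex equations.** The edge $e=(v,i)$ runs from vertex $v$ to vertex $v+b_i$. Its vector is
$$t_i(v)=b_i+\kappa y_i(v),\qquad y_i(v)=\xi_{v+b_i}-\xi_v.$$
Let $\mathbf n_e=\det(t_i(v),\cdot)$, and let $\pi_e$ be the uniform probability measure on $e$. Define $\ell_j(t)=\det(t,b_j)$, so that $\ell_i(b_i)=0$ and $\ell_j(b_i)=\pm1$ for $j\ne i$. Below, $\{i,j,k\}=\{1,2,3\}$.

The pieces of a $C^1$ quadratic spline $s$ to the left and right of $e$ differ by $\frac12c_e\,\mathbf n_e(z-z_e)^2$, where $z_e\in e$ and $c_e$ is a scalar. We record $c_e$ through the *jump*
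$$\varphi_i(v)=c_e\,\ell_j(t_i(v))\,\ell_k(t_i(v)).$$
The third derivative of $s$ is the tensor-valued measure
$$T[\varphi]=\sum_ec_e\,\mathbf n_e^{\otimes3}\,\pi_e.$$
This formula defines $T[\varphi]$ for any array $\varphi$.

The curl of $\mathbf n_e\pi_e$ is the unit mass at the tail of $e$ minus the unit mass at its head. Hence the curl of $T[\varphi]$ is a sum of point masses at the vertices. The mass at a vertex is the sum of $c_e\mathbf n_e\otimes\mathbf n_e$ over its outgoing edges minus the same sum over its incoming edges.

This symmetric bilinear form is determined by its values at the three pairs $(b_j,b_k)$. These values are $(D\varphi-V\varphi)_i(v)$, where

$$(D\varphi)_i=\nabla_i\varphi_i,\qquad(V\varphi)_i=-\sum_{j\ne i}\nabla_j(\omega_{ji}\varphi_j),\qquad\omega_{ji}=\frac{\kappa\,\ell_j(y_j)}{\ell_i(t_j)}.\tag{S1}$$

In particular, the jumps of a spline satisfy $(D-V)\varphi=0$ at interior vertices. Note that $\omega_{ji}=O(\kappa)$ and $E\omega_{ji}=O(\kappa^2)$.

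**Lemma 1.** *(a) $\dim\mathcal S\lesssim N$, and no nonzero member of $\mathcal S$ has compact support in the domain.*

*(b) If $s$ is a $C^1$ quadratic spline on $Q$ with jumps $\varphi$, and $f\in H^m(\mathbb R^2)$ with $m\in\{2,3\}$, then*
$$\|s-f\|_{L^2(\Omega/h)}\lesssim\|s-f\|+\|\varphi\|+|f|_m.$$

*(c) Let $O'$ be a disc with closure in $\Omega$, and let $\|\cdot\|_{O'}$ be the $\ell^2$ norm over $O'/h$. For $s\in\mathcal S$ and $f\in H^3(\Omega/h)$,*
$$\|\varphi\|_{O'}+\|s-f\|_{O'}\lesssim\|s-f\|_{L^2(\Omega/h)}+|f|_3,\qquad\|\varphi\|_{O'}\lesssim|s|_2.$$

*Proof.* (a) Suppose $s$ vanishes on the $O(N)$ triangles that have a boundary vertex. If some $c_e\ne0$, choose such an edge whose tail $v$ minimizes $v_1+v_2$. Then $v$ is interior and its incoming jumps vanish. The three outgoing forms $\mathbf n_e\otimes\mathbf n_e$ are linearly independent, so the outgoing jumps vanish too, a contradiction. Thus $s=0$, which proves both claims.

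(b) On the disc of radius 3 about a lattice point, $s$ differs from one of its pieces by at most a constant times the nearby jumps. By the Bramble–Hilbert lemma and Sobolev embedding, $f$ differs uniformly from a quadratic by at most a constant times its local seminorm. A quadratic on the disc is controlled by its values at the lattice points there. Square and sum over the discs.

(c) On each such disc, subtract from $s$ the quadratic that approximates $f$. The values and second derivatives of the difference are bounded by its local $L^2$ norm, since the triangles are shape regular. Squaring and summing gives the first bound. The second holds because $\varphi$ is a jump of a piecewise constant second derivative. ∎

### S.2 | An identity for the third difference

Let $\mathcal Lg(v)=(\nabla_1\nabla_2\nabla_3g)(v+b_3)$. With $\eta_i(v)=\ell_i(\xi_v)$, define

$$\alpha_i(v)=\frac{\eta_i(v)+\eta_i(v+b_i)}2,\qquad\gamma_i=-\ell_i(y_i)\sum_{j\ne i}\frac{\ell_j(y_i)}{\ell_j(t_i)}.$$

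At $v$, both are bounded functions of $(\xi_v,\xi_{v+b_i})$, and both have mean zero. This is clear for $\alpha_i$. For $\gamma_i$, reflect $y_i$ in the axis $b_i$. The reflection preserves its law, changes the sign of $\ell_i(y_i)$, and exchanges the two terms of the sum.

The linear form $\sum_{j\ne i}\ell_j(y)/\ell_j(b_i)$ is invariant under this reflection and equals 2 at $b_i$. It is therefore twice the Euclidean product $y\cdot b_i$, and

$$\gamma_i=-2\,\ell_i(y_i)\,(y_i\cdot b_i)+O(\kappa).\tag{S2}$$

Define $\Xi:\mathcal H^3\to\mathcal H^4$ and $B:\mathcal H^4\to\mathcal H$ by
$$\Xi\varphi=\Big(\sum_i\gamma_i\varphi_i,\ \alpha_1\varphi_1,\ \alpha_2\varphi_2,\ \alpha_3\varphi_3\Big),\qquad Bq=\kappa^2q_0+\kappa\sum_{i=1}^3\nabla_iq_i.$$

**Lemma 2.** *There is an operator $R:\mathcal H^3\to\mathcal H^4$, depending only on the mesh and coupling only sites at bounded distance, with $\|R\|\lesssim\kappa$ and the following property. Suppose that, within a fixed large distance of $v$, the function $g$ is continuous, $Lg=T[\varphi](b_1,b_2,b_3)$, and $(D-V)\varphi=0$ at the free vertices. Then*
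$$\mathcal Lg(v)=(BW\varphi)(v),\qquad W=\Xi+R.$$

*Proof.* We have $Lg=\sum_{w,i}\mu_i(w)\pi_{(w,i)}$, where $\mu_i=\kappa\,\ell_i(y_i)\varphi_i$. The box spline with directions $b_1,b_2,b_3$ is the piecewise linear hat function of the regular mesh centered at $b_3$. Hence, with $\Lambda$ the hat function at the origin,
$$\mathcal Lg(v)=\sum_{w,i}\mu_i(w)\int\Lambda(z-v)\,\pi_{(w,i)}(dz).$$

As a function of $v$, the integral equals $\frac12(1_{\{v=w\}}+1_{\{v=w+b_i\}})$ plus a remainder supported near $w$. The remainder is $O(\kappa)$ because $\Lambda$ is Lipschitz. It has sum zero because the translates of $\Lambda$ sum to one. By a fixed linear rule it can therefore be written as $\nabla_1q_1+\nabla_2q_2$, with $q_1,q_2=O(\kappa)$ supported near $w$. Since $\mu_i=O(\kappa)\varphi_i$, these remainders can be put into $BR\varphi$.

The main term is $\sum_i(\mu_i-\frac12\nabla_i\mu_i)$, and the product rule gives
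$$\mu_i-\tfrac12\nabla_i\mu_i=\kappa\nabla_i(\alpha_i\varphi_i)-\kappa\eta_i\nabla_i\varphi_i.$$
Wherever $\eta_i\ne0$ the vertex is free, so (S1) yields
$$-\kappa\eta_i\nabla_i\varphi_i=\kappa\sum_{j\ne i}\Big[\nabla_j\{\eta_i(\cdot+b_j)\,\omega_{ji}\varphi_j\}-\ell_i(y_j)\,\omega_{ji}\varphi_j\Big].$$
The first term in brackets goes into $BR\varphi$. The second, summed over $i$, contributes $\kappa^2\sum_j\gamma_j\varphi_j$. ∎

### S.3 | Operator estimates

Write $\|M\|_c$ for the largest norm of a column of a matrix $M$. Let $P=\operatorname{diag}(P_1,P_2,P_3)$, where $P_i$ is a Fourier multiplier with $P_i^2=\nabla_i^{-1}$. Put
$$G=\mathcal L^{-1}B,\qquad A=(GG^*+N)^{-1/2}G.$$

**Lemma 3.** *We have $\|P\|\lesssim\sqrt N$, $\|P\|_c\lesssim\sqrt{\log N}$ and $\|D^{-1}\|_c\lesssim\sqrt N$, and the same bounds hold for the adjoints. Moreover, $\|A\|\le1$ and $N\|A\|_c^2\lesssim\nu\log N$.*

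*Proof.* The frequencies of $\mathcal H$ are $\theta_1,\theta_2\in\frac{2\pi}N(\mathbb Z+\frac13)$ modulo $2\pi$, and $\theta_3=\theta_1+\theta_2\in\frac{2\pi}N(\mathbb Z+\frac23)$. Any two of the $\theta_i$ determine the third.

The symbol of $\nabla_i$ has modulus $d_i=|1-e^{-\mathrm i\theta_i}|$, and $d_i\le d_j+d_k$. The $N$ values of $k_i=Nd_i$, in increasing order, are comparable to $1,\dots,N$. The squared column norm of a scalar multiplier is the average of the squared modulus of its symbol. This gives the bounds on $P$ and $D^{-1}$.

Clearly $\|A\|\le1$. The symbol of $GG^*/N$ is
$$\Sigma(\theta)=\Big(\frac{\nu^2N^{3/2}}{k_1k_2k_3}\Big)^2+\sum_{i<j}\Big(\frac{\nu N}{k_ik_j}\Big)^2,$$
and $N^2\|A\|_c^2\le\sum_\theta\min\{1,\Sigma(\theta)\}$.

We use $\sum_{k\ge1}\min(1,x^2/k^2)\le2x$ for $x\ge0$. Each of the last three terms of $\Sigma$ contributes $\lesssim\sum_{k\le N}\nu N/k\lesssim\nu N\log N$. The two largest $k_i$ are comparable, so the first term contributes
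$$\lesssim\sum_{k\ge1}\min(k,\ \nu^2N^{3/2}/k^2)\lesssim\nu^{4/3}N.$$
Since $\nu\lesssim1$, the claim follows. ∎

**The ridge functions.** A *chord* in direction $i$ is the set of lattice points of $Q$ on a mesh line parallel to $b_i$. In each direction, group consecutive chords into disjoint blocks of four, leaving at most three chords unused.

Let $J$ have one column in $\mathcal H^3$ for each block. For a block in direction $i$, the $i$th component of this column equals $1,-3,3,-1$ on the four chords, and all its other entries in $Q$ vanish. Then $\|J\|\lesssim\sqrt N$ and $\|J^*\|_c\le3$. For every coefficient vector $a$, the array $DJa$ is supported on fixed vertices.

We use two inequalities of Tropp (2012, Theorems 1.3 and 1.4). Let $M_b$ be independent Hermitian matrices of order $k$ with mean zero. Then $\Pr\{\lambda_{\max}(\sum M_b)\ge t\}$ is at most

- $k\exp\{-t^2/(8\|\sum C_b^2\|)\}$, if $M_b^2\preceq C_b^2$ for fixed Hermitian $C_b$ (Hoeffding);
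- $k\exp\{-t^2/(2\|\sum EM_b^2\|+2Kt/3)\}$, if $\lambda_{\max}(M_b)\le K$ (Bernstein).

We also use a simple splitting. Variables indexed by $v$ that depend only on $(\xi_v,\xi_{v+b_i})$ fall into two classes, according to parity along $b_i$, and are independent within each class.

**Lemma 4.** *With probability $1-O(1/N)$,*
$$\|PVP\|+\|PVJ\|\lesssim\nu\log N,\qquad\|A\Xi P\|\lesssim\log N.$$

*Proof.* Let $\zeta(v)$ be centered functions of $(\xi_v,\xi_{v+b_i})$ bounded by one, and let $M_1,M_2$ be fixed matrices whose dimensions are $O(N^2)$. Write $M_1\operatorname{diag}(\zeta)M_2$ as a sum of rank-one matrices, one for each $v$. Apply the Hoeffding bound to their Hermitian dilations in each parity class. With probability $1-O(1/N)$ this gives
$$\|M_1\operatorname{diag}(\zeta)M_2\|\lesssim\sqrt{\log N}\,\big(\|M_1\|\,\|M_2^*\|_c+\|M_1\|_c\,\|M_2\|\big).$$

For $V-EV$, take $M_1=P_i\nabla_j$, and take $M_2$ to be $P_j$ or the $j$th component of $J$. The multipliers are $O(\kappa)$, so Lemma 3 gives $O(\kappa\sqrt N\log N)$. The mean $EV$ contributes $O(\kappa^2N)=O(\nu^2)$.

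For $A\Xi P$, take $M_1$ to be a component of $A$ and $M_2=P_j$. The bound is a constant times $\sqrt{\log N}\,(\sqrt{\log N}+\sqrt{\nu\log N})$. ∎

On this event, for small $c_0$, we have $\|PVP\|\le\frac12$ and

$$(D-V)^{-1}=P(I-PVP)^{-1}P.\tag{S3}$$

The next lemma shows that the surfaces shed by the ridges span all the directions that matter.

**Lemma 5.** *There are $c,C>0$ such that, with probability $1-O(1/N)$,*
$$\|(A\Xi J)^*x\|^2\ge c\|A^*x\|^2-C\sqrt\vartheta\,\|x\|^2\quad\text{for all }x\in\mathcal H.$$

*Proof. Step 1: the expectation.* Write $A^*x=(q_0,q_1,q_2,q_3)$. For a chord $\Gamma$ in direction $i$, put
$$Z_\Gamma=\sum_{v\in\Gamma}\{\alpha_i(v)q_i(v)+\gamma_i(v)q_0(v)\}.$$
Each entry of $(A\Xi J)^*x$ combines four of these sums with weights $1,-3,3,-1$. Sums over distinct parallel chords are independent and centered. Hence $E\|(A\Xi J)^*x\|^2\ge\sum_{\Gamma\text{ used}}E|Z_\Gamma|^2$.

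Call a site *regular* if it and its six neighbors are free and its three chords are used. Only $O(N)$ sites are irregular. Fix a used chord $\Gamma$ in direction $i$, and for regular $v\in\Gamma$ put
$$\tau_v=\eta_i(v)\,(\xi_{v+b_i}\cdot b_i).$$
The $\tau_v$ are bounded and mutually orthogonal. Each is orthogonal to any variable that does not involve both $\xi_v$ and $\xi_{v+b_i}$. Thus $\tau_v$ is orthogonal to every $\alpha_i(w)$, and to $\gamma_i(w)$ for $w\ne v$. By (S2) and rotation invariance,
$$E\{\tau_v\gamma_i(v)\}=2\,E\ell_i(\xi)^2\,E(\xi\cdot b_i)^2+O(\kappa)\ge c>0.$$
Correlating $Z_\Gamma$ with $\sum_vq_0(v)\tau_v$ and applying Cauchy–Schwarz gives
$$\sum_{v\in\Gamma\text{ regular}}|q_0(v)|^2\lesssim E|Z_\Gamma|^2.$$

Next, rearranging the sum gives
$$\sum_{v\in\Gamma}\alpha_i(v)q_i(v)=\sum_{v\in\Gamma\text{ free}}\eta_i(v)\,(q_i-\tfrac12\nabla_iq_i)(v),$$
whose terms are independent. Also $E|\sum_\Gamma\gamma_iq_0|^2\lesssim\sum_\Gamma|q_0|^2$. Therefore
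$$\sum_{v\in\Gamma\text{ regular}}|q_i(v)|^2\lesssim E|Z_\Gamma|^2+\sum_{v\in\Gamma}\big\{|q_0(v)|^2+|\nabla_iq_i(v)|^2\big\}.$$

Every entry of $A^*x$ has modulus at most $\|A\|_c\|x\|$, which handles the irregular sites. Summing over chords and directions, we obtain
$$\|A^*x\|^2\lesssim E\|(A\Xi J)^*x\|^2+N\|A\|_c^2\|x\|^2+\sum_{i=1}^3\|\nabla_iq_i\|^2.$$
The multiplier taking $x$ to $\nabla_iq_i$ has modulus at most
$$\frac{\kappa d_i}{\sqrt N\,d_jd_k}\le\frac\kappa{\sqrt N}\Big(\frac1{d_j}+\frac1{d_k}\Big)\lesssim\nu.$$
Together with Lemma 3, this gives

$$E\|(A\Xi J)^*x\|^2\ge c\|A^*x\|^2-C\nu\log N\,\|x\|^2.\tag{S4}$$

*Step 2: concentration.* Fix a direction $i$, and let $z_b$ be the columns of $A\Xi J$ for the blocks in that direction. They are independent.

A sum of independent centered vectors with norms bounded by $a_v$ has fourth moment at most $3(\sum a_v^2)^2$. Applying this in each parity class gives
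$$(E\|z_b\|^4)^{1/2}\lesssim N\|A\|_c^2,\qquad(E|\langle x,z_b\rangle|^4)^{1/2}\lesssim\sum_{v\in\text{block }b}\{|q_0(v)|^2+|q_i(v)|^2\}.$$

Put $M_b=Ez_bz_b^*-z_bz_b^*$. Then $\lambda_{\max}(M_b)\le E\|z_b\|^2\lesssim\nu\log N$. Since the blocks are disjoint and $\|A\|\le1$,
$$\sum_b\langle x,EM_b^2x\rangle\le\sum_bE\big\{\|z_b\|^2|\langle x,z_b\rangle|^2\big\}\lesssim\nu\log N\,\|x\|^2.$$
The Bernstein bound gives $\lambda_{\max}(\sum_bM_b)\lesssim\sqrt\vartheta+\vartheta$ with probability $1-O(1/N)$. Add the three directions and use (S4). ∎

### S.4 | Proof of Theorem 1(i)

The bound with $1$ in place of $\rho_m$ is trivial, so assume $\kappa>0$. We work on the events of Lemmas 4 and 5.

*Step 1: a family of exact splines.* Put
$$\Phi=J+(D-V)^{-1}VJ,$$
so that $(D-V)\Phi=DJ$. By (S3) and Lemma 4, $\|\Phi\|\lesssim\sqrt N$ and

$$\|AW\Phi-A\Xi J\|\le2\|A\Xi P\|\,\|PVJ\|+\|R\|\,\|\Phi\|\lesssim\vartheta.\tag{S5}$$

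Fix a coefficient vector $a$, let $\varphi=\Phi a$, and let $T_0$ denote $T$ for the unjittered mesh. The second derivative of the cardinal quadratic B-spline has jumps $1,-3,3,-1$. Inside $Q$, therefore, $T_0[Ja]$ is the third derivative of a sum $s_0$ of ridge B-splines with coefficients $\pm a_b$. In particular, $\|s_0\|\lesssim\sqrt N\|a\|$.

The curls of $T[\varphi]$ and $T_0[Ja]$ have the same masses, given by $DJa$. These masses sit at fixed vertices, so they also have the same positions. Hence $T[\varphi]-T_0[Ja]$ is a curl-free, symmetric, twisted periodic tensor. Each of its Fourier coefficients is then a multiple of $\theta^{\otimes3}$, where the frequency $\theta$ is nonzero. It is thus the third derivative of a twisted periodic distribution $s_1$.

The Hessian of $s_1$ has locally bounded variation and is constant off the edges of the two meshes, so $s_1\in C^1$. The function $s=s_0+s_1$ has third derivative $T[\varphi]$ inside $Q$. It is therefore a complex $C^1$ quadratic spline on the jittered mesh, with jumps $\varphi$.

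Since $T_0[Ja](b_1,b_2,b_3)=0$, Lemma 2 applies to $s_1$ at every site. Thus the lattice values of $s_1$ are $Fa$, where $F=GW\Phi$.

*Step 2: the range of $F$.* By Lemma 5 and (S5),
$$\|(AW\Phi)^*x\|^2\ge c\|A^*x\|^2-C\sqrt\vartheta\,\|x\|^2.$$
Substituting $x=(GG^*+N)^{1/2}g$ gives
$$\|F^*g\|^2\ge c\|G^*g\|^2-C\sqrt\vartheta\,\big(\|G^*g\|^2+N\|g\|^2\big).$$
For small $c_0$, this implies $GG^*\preceq C(FF^*+N)$.

Given $q\in\mathcal H^4$, take $g=(FF^*+N)^{-1}Gq$ and $a=F^*g$. Then $Gq-Fa=Ng$, and
$$\|a\|^2+N\|g\|^2=\langle Gq,(FF^*+N)^{-1}Gq\rangle\lesssim\|q\|^2.$$
For this $a$, the spline of Step 1 satisfies

$$\|s-Gq\|+\|\varphi\|\lesssim\sqrt N\,\|q\|.\tag{S6}$$

*Step 3: the target.* Extend $f\in H^m(\Omega)$ boundedly to an $H^m$ function supported within distance 1 of $\Omega$, and pass to lattice units. Its lattice values in $Q$ define an element of $\mathcal H$. This element equals $Gq$ for either of the choices
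$$q=\big(0,\ \kappa^{-1}(\nabla_2\nabla_3f)(\cdot+b_3),\ 0,\ 0\big),\qquad q=\big(\kappa^{-2}\mathcal Lf,\ 0,\ 0,\ 0\big).$$
Use the first when $m=2$ and the second when $m=3$. These differences are integrals of derivatives of order $m$ against bounded local kernels, so $\|q\|\lesssim\kappa^{1-m}|f|_m$. Lemma 1(b) and (S6) give
$$\|s-f\|_{L^2(\Omega/h)}\lesssim\sqrt N\,\kappa^{1-m}|f|_m.$$

Take the real part of $s$, restrict it to the domain, and return to the original units. We obtain
$$\operatorname{dist}(f,\mathcal S)\lesssim h^{m-1/2}\kappa^{1-m}\|f\|_{H^m(\Omega)}.$$
For $m=2$ the factor is $\rho_2$. For $f\in H^3$ both bounds apply, and $\min(h^{3/2}/\kappa,\ h^{5/2}/\kappa^2)\le2\rho_3$. ∎

### S.5 | Proof of Theorem 1(ii) and (iii)

Let $O$ and $O'$ be discs with $\overline O\subset O'$ and $\overline{O'}\subset\Omega$.

**Lemma 6.** *For each nonrandom sequence $w$ supported in $O/h$, there is a random variable $Z=O_P(1)$ such that, simultaneously for all $s\in\mathcal S$,*
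$$|\langle\mathcal Ls,w\rangle|\le Z\,N^{-1/2}\,\|B^*w\|\,\|\varphi\|_{O'}.$$

*Proof.* It suffices to work on the event of Lemma 4. Choose $\chi\in C_c^\infty(O')$ equal to one near $\overline O$, and let $\tilde\varphi=\chi(h\,\cdot)\varphi\in\mathcal H^3$. Since $(D-V)\varphi=0$ at interior vertices, $\psi=(D-V)\tilde\varphi$ satisfies $\|\psi\|\lesssim\|\varphi\|_{O'}/N$.

With $q=B^*w$, Lemma 2 gives
$$\langle\mathcal Ls,w\rangle=\big\langle\psi,\{(D-V)^{-1}\}^*\Xi^*q\big\rangle+\langle R\tilde\varphi,q\rangle.$$
The last term obeys the required bound because $\kappa\lesssim N^{-1/2}$.

For any fixed matrix $M$, the parity splitting gives $E\|M\Xi^*q\|^2\lesssim\|M\|_c^2\|q\|^2$. By Lemma 3,
$$\|(D^{-1})^*\Xi^*q\|=O_P(\sqrt N)\,\|q\|,\qquad\|P^*\Xi^*q\|=O_P(\sqrt{\log N})\,\|q\|.$$
By (S3), $(D-V)^{-1}=D^{-1}+PM'P$ with $\|M'\|\lesssim\nu\log N$. Hence
$$\|\{(D-V)^{-1}\}^*\Xi^*q\|=O_P\big\{\sqrt N(1+\nu\log^{3/2}N)\big\}\|q\|=O_P(\sqrt N)\,\|q\|.$$
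Multiplying by the bound on $\|\psi\|$ completes the proof. ∎

We now take functions and Sobolev norms in the original units, and identify a function with its values at the points $hv$. Write $\|\cdot\|_h=h\|\cdot\|_{O'}$. Suppose that $f\in H^3(\Omega)$, $w\in C_c^\infty(O)$ and a scale $t\to0$ satisfy

$$h^2|\langle\mathcal Lf,w\rangle|\gtrsim t^3,\quad h^3|f|_3+\|\mathcal L^*w\|_h\lesssim t^3,\quad\|w\|_h\lesssim1,\quad\|\nabla_iw\|_h\lesssim t.\tag{S7}$$

For $s\in\mathcal S$, put $\mathrm{err}=\|s-f\|_{L^2(\Omega)}$. Lemma 1(c) gives
$$\|\varphi\|_h+\|s-f\|_h\lesssim\mathrm{err}+t^3,\qquad\|\varphi\|_h\lesssim h^2|s|_2.$$
Write $\langle\mathcal Lf,w\rangle=\langle f-s,\mathcal L^*w\rangle+\langle\mathcal Ls,w\rangle$ and apply Lemma 6. This yields

$$t^3\lesssim t^3(\mathrm{err}+t^3)+Z\,h^{1/2}\kappa(\kappa+t)\,\|\varphi\|_h.\tag{S8}$$

It follows that

$$\operatorname{dist}(f,\mathcal S)+t^3\gtrsim_P\min\Big\{1,\ \frac{t^3}{h^{1/2}\kappa(\kappa+t)}\Big\}.\tag{S9}$$

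The term $t^3$ on the left is of smaller order than the right side and may be dropped.

*Proof of (iii).* Since $Lf\ne0$, we can choose $O$ and a fixed $w\in C_c^\infty(O)$ with $\int wLf\ne0$. Summation by parts and convergence of Riemann sums show that (S7) holds with $t=h$. The right side of (S9) is then $\min(1,\rho_3)$, which proves the first claim.

If $\mathrm{err}=o_P(1)$ for $s=s_h$, the first claim forces $\rho_3\to0$. Moreover, (S8) gives $\|\varphi\|_h\gtrsim_P\rho_3$, and hence $|s_h|_2\gtrsim_P\rho_3/h^2$.

*Proof of (ii).* Part (iii), applied to a fixed smooth $f$, covers $m=3$. It also covers $m=2$ when $\kappa\le h$, since then $\rho_3\ge\rho_2/2$.

Suppose that $\kappa>h$, and let $l=h/\kappa<1$. Fix a nonzero real $w_0\in C_c^\infty(O)$ and put $f_0=-Lw_0$, so that $\int w_0Lf_0=\int(Lw_0)^2>0$. The disc $O$ contains $\asymp l^{-2}$ disjoint translates of $lO$. Let $w$ and $f$ be the sums of the corresponding translates of $w_0(\cdot/l)$ and $f_0(\cdot/l)$.

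By scaling, (S7) holds with $t=h/l=\kappa$, and $\|f\|_{W^{2,\infty}}\lesssim l^{-2}$. Now (S9) gives $\operatorname{dist}(f,\mathcal S)\gtrsim_P\kappa h^{-1/2}$. After normalizing $f$, the lower bound is of order $l^2\kappa h^{-1/2}=\rho_2$. ∎

### S.6 | Proofs of Theorems 2 and 3

We have $\rho_3\le\rho_2$, and $\rho_3\ge\rho_2/2$ when $\delta\le h^2$. Hence $\rho_3\to0$ if and only if $\delta/h^{5/2}\to\infty$, and Theorem 2 is the case $\lambda=0$ of Theorem 3.

For a vector function $\mathbf g$, let $\|\mathbf g\|_n^2=n^{-1}\sum_i\{\mathbf X_i^\top\mathbf g(\mathbf U_i)\}^2$. By (C4), $E\|\mathbf g\|_n^2\asymp\|\mathbf g\|_{L^2}^2$.

Condition on the mesh. On each triangle, take a basis of the vector-valued quadratics that is orthonormal for $E\|\cdot\|_n^2$. Its empirical Gram matrix has mean $I$ and is a sum of independent positive semidefinite matrices of norm $O\{1/(nh^2)\}$. By the Bernstein bound, it differs from $I$ by more than $\frac12$ with probability at most $C\exp(-cnh^2)$. A union bound and (C5) show that, with probability tending to one,

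$$\|\mathbf g\|_n\asymp\|\mathbf g\|_{L^2}\quad\text{for all }\mathbf g\in\mathcal S^{p+1}.\tag{S10}$$

On this event the estimator is unique and linear in the responses.

*The upper bound.* Write $\hat{\boldsymbol\beta}^*=\tilde{\boldsymbol\beta}+\check{\boldsymbol\beta}$, where the two terms are the fits to the noiseless responses and to the errors. The hat matrix is symmetric with eigenvalues in $[0,1]$, and its rank is $O(1/h)$ by Lemma 1(a). Thus $\|\check{\boldsymbol\beta}\|_n^2=O_P\{1/(nh)\}$.

Let $\mathbf s$ be the $L^2$ projection of $\boldsymbol\beta$ onto $\mathcal S^{p+1}$. Markov's inequality, given the mesh, yields $\|\mathbf s-\boldsymbol\beta\|_n=O_P(\|\mathbf s-\boldsymbol\beta\|_{L^2})$. On each triangle, subtract a linear approximation of $\beta_k$ and apply the inverse inequality. This gives
$$\mathcal E(s_k)\lesssim h^{-4}\|s_k-\beta_k\|_{L^2}^2+|\beta_k|_2^2.$$
Under (C3), $\min(1,\rho_m)\gtrsim h^2$. The minimizing property of $\tilde{\boldsymbol\beta}$ and Theorem 1(i) therefore give
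$$\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_n^2\le\|\mathbf s-\boldsymbol\beta\|_n^2+\frac\lambda n\sum_k\mathcal E(s_k)=O_P\Big\{\Big(1+\frac\lambda{nh^4}\Big)\min(1,\rho_m^2)\Big\}.$$
Applying (S10) to $\hat{\boldsymbol\beta}^*-\mathbf s$ proves the stated rate, and with it the sufficiency of (3).

*Necessity.* Suppose that $\hat{\boldsymbol\beta}^*$ is consistent and $L\beta_k\ne0$. Theorem 1(iii) gives
$$\rho_3\to0,\qquad\mathcal E(\hat\beta_k^*)\gtrsim_P\rho_3^2/h^4.$$
By (S10) and comparison with $\mathbf s$, we have $\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|_n=o_P(1)$ and $\|\hat{\boldsymbol\beta}^*\|_n=O_P(1)$.

Test the normal equations with $\hat{\boldsymbol\beta}^*$ itself, and project the errors onto the space of fitted values. This gives
$$\frac\lambda n\sum_{j=0}^p\mathcal E(\hat\beta_j^*)\le\Big[\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta\|_n+O_P\{(nh)^{-1/2}\}\Big]\,\|\hat{\boldsymbol\beta}^*\|_n=o_P(1).$$
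Hence $\lambda\rho_3^2/(nh^4)\to0$, and (3) follows. ∎
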